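\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\title{A Deterministic Label Reduction for Multiway Graph Cuts\\ with Tight Coreset Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many labels a multiway graph cut needs when a small relative error is allowed. If the labels of any instance are merged at random into $K$ groups, the optimal cut keeps a $1-O(1/\log K)$ fraction of its value in expectation, and the simplex relaxation keeps a $1-O(1/\sqrt K)$ fraction. Both rates are optimal, even when the grouping is chosen with full knowledge of the instance. The proof gives a deterministic algorithm that turns any solver for $2^{O(1/\eps)}$ labels into a solver for arbitrarily many labels on the same graph, at a loss of $1+\eps$. On graphs of treewidth $t$ this yields a $(1+\eps)$-approximation in time $2^{O(t/\eps)}\poly(n)$. We prove that the exponent $t/\eps$ is optimal under the Gap Exponential Time Hypothesis. We also show that $\Theta(1/\eps)$ labels per vertex are necessary and sufficient for a $(1+\eps)$-approximate solution of the relaxation.
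\end{abstract}

\section{Introduction}

Many optimization models in machine learning and computer vision are large in two ways. They have many items to label, and each item has many labels to choose from. In entity resolution or segmentation the labels can number in the thousands, and standard methods pay for all of them. A convex relaxation stores one variable for each item and label, a move-making method \cite{bvz} cycles through the labels, and dynamic programming raises their number to a power.

Coresets offer a way to remove such costs. Clarkson \cite{clarkson} showed that the Frank--Wolfe method solves a smooth problem over the simplex using a number of coordinates that depends only on the accuracy and the curvature. Ravi, Collins and Singh \cite{rcs} carried this program to nonsmooth objectives. Their largest application is multiway graph cuts, where they propose a coreset made of \emph{labels} and test the idea on an instance with 9168 of them. For this application their error is additive, and they expect their curvature bound to grow at least linearly with the number of vertices. This leaves a basic question open. Can a multiway cut be solved to relative error $\eps$ using a number of labels that depends on $\eps$ alone, and if so, how many are needed?

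We answer the question for the relaxation and for the NP-hard problem itself. The two answers differ exponentially: $\Theta(1/\eps^2)$ for the first and $2^{\Theta(1/\eps)}$ for the second.

\subsection{Overview of the results and related work}

An instance consists of a graph $G=(V,E)$ on $n$ vertices, weights $w_{uv}\ge0$, and labels $[k]=\{1,\dots,k\}$ with $k\ge2$. Some vertices are \emph{seeds}, whose labels are prescribed. A labeling must respect the seeds, and its cost is the weight of the edges whose ends have different labels. Let $\OPT$ be the least cost. The relaxation of C\u alinescu, Karloff and Rabani \cite{ckr} is
\begin{equation}\label{eq:lp}
\LP=\min\ \frac12\sum_{uv\in E}w_{uv}\|x_u-x_v\|_1
\quad\text{s.t.}\quad x_v\in\Delta_k,\quad x_v=e_i\text{ if $v$ is a seed of label $i$},
\end{equation}
where $\Delta_k$ is the unit simplex. Labelings are the solutions in which every $x_v$ is a unit vector.

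One cannot simply discard labels: if each seed has a private neighbor and there are no other edges, a solution of cost zero needs every label on a non-seed vertex. We merge labels instead. A map $h:[k]\to[K]$ defines a \emph{coarse instance} on the same graph, in which a seed of label $i$ has label $h(i)$. Its optimal values satisfy $\OPT_h\le\OPT$ and $\LP_h\le\LP$. Our central result says how much can be lost.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for every $K\ge2$.
\begin{enumerate}
\item[(a)] For every instance, a uniformly random $h:[k]\to[K]$ satisfies
\[
\E\,\LP_h\ge\Big(1-\frac{C}{\sqrt K}\Big)\LP,\qquad
\E\,\OPT_h\ge\Big(1-\frac{C}{\log K}\Big)\OPT .
\]
\item[(b)] Some instance with $\LP>0$ has $\LP_h\le(1-c/\sqrt K)\LP$ for every $h:[k]\to[K]$.
\item[(c)] Some instance with $\OPT>0$ has $\OPT_h\le(1-c/\log K)\OPT$ for every $h:[k]\to[K]$.
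\end{enumerate}
\end{theorem}

{\em Relevance.} Part (a) is algorithmic, and it treats the solver of the coarse instances as a black box. Since it compares the optimal cuts directly, it loses no integrality gap, and an exact solver for few labels becomes an approximation scheme for many. On graphs of small treewidth the resulting scheme is optimal among all algorithms, under a standard hypothesis recalled in Section~\ref{sec:eth}.

\begin{theorem}\label{thm:tw}
Suppose that a tree decomposition of $G$ of width $t\ge1$ is given.
\begin{enumerate}
\item[(a)] For $0<\eps\le1$, a labeling of cost at most $(1+\eps)\OPT$ can be found deterministically in time $2^{O(t/\eps)}\poly(n)$.
\item[(b)] Assume Gap-ETH. There is $c>0$ such that, for every sufficiently small fixed $\eps>0$, no algorithm finds such a labeling in time $2^{ct/\eps}\poly(n)$, even if the polynomial depends on $\eps$.
\end{enumerate}
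\end{theorem}

{\em Relation to existing work.} Three lines of work are close to ours.
(1) Approximation: multiway cut is APX-hard for three labels \cite{dahlhaus}. Rounding \eqref{eq:lp} \cite{ckr,kksty} has led to the ratio $1.2787$ \cite{bhpz}, and the integrality gap is at least $1.2325$ \cite{cm}; see also \cite{bhpz2}. Under the Unique Games Conjecture the gap is also a hardness bound \cite{mnrs}. These results compare $\OPT$ with $\LP$, so they lose a constant factor.
(2) Coding the labels: replacing one problem with many classes by several with few is the idea of error-correcting output codes \cite{ecoc}. It appears for graph cuts in the LogCut heuristic \cite{logcut}. The closest rigorous precedent is the isolating cuts lemma of Li and Panigrahi \cite{lp}, which uses $O(\log k)$ binary groupings and, with \cite{dahlhaus}, gives a factor $2$. We know of no earlier reduction of the optimal cut to a constant number of labels with a loss that tends to zero.
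(3) Treewidth: exact multiway cut takes time $2^{O(t\log t)}\poly(n)$, and this exponent is optimal under ETH \cite{bbbk}. Theorem~\ref{thm:tw} shows that an error $\eps$ replaces $\log t$ by $\Theta(1/\eps)$.

{\em Summary of our contributions.} Section~\ref{sec:prelim} recasts the problem as one of decoding. Section~\ref{sec:alg} gives the decoder, which is built from a supermodular potential. Section~\ref{sec:apps} derives the algorithmic consequences. Section~\ref{sec:tight} proves the lower bounds, where the logarithm arises as the depth of a switching network.

\section{Preliminary Concepts}\label{sec:prelim}

Fix an integer $r\ge4$ and put $\tau=3/r$. Maps $h_1,\dots,h_M:[k]\to[K]$ are \emph{$r$-separating} if, for all $i\ne i'$, we have $h_j(i)=h_j(i')$ for at most $M/r^2$ indices $j$. The family of all maps is $r$-separating when $r^2\le K$. A standard greedy construction gives a small family.

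\begin{lemma}\label{lem:code}
For $K=2r^2$ and $M=\lceil4K\log_2k\rceil$, an $r$-separating family can be built deterministically in time $\poly(k,K)$.
\end{lemma}
\begin{proof}
Give a pair of labels weight $2^a$ if it has collided $a$ times so far. Build the next map one label at a time, always choosing the group that adds the least weight of colliding pairs. At most a $1/K$ fraction of the weight collides, so the total grows by a factor of at most $1+1/K$. At the end every pair has $2^a\le k^2e^{M/K}$. Hence $a\le2\log_2k+1.45M/K\le2M/K$.
\end{proof}

A \emph{word} is a tuple $y=(y^1,\dots,y^M)\in(\Delta_K)^M$. It is \emph{integral} if each $y^j$ is a unit vector. Define
\[
d(y,\tilde y)=\frac1{2M}\sum_j\|y^j-\tilde y^j\|_1,\qquad
a_i(y)=\frac1M\sum_jy^j_{h_j(i)}.
\]
The \emph{codeword} of label $i$ is $(e_{h_1(i)},\dots,e_{h_M(i)})$, and $a_i(y)$ is its agreement with $y$. Feasible solutions of the $M$ coarse instances give each vertex $v$ a word $y_v$. Every seed receives its codeword, and the average cost of the solutions is
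\begin{equation}\label{eq:avg}
\bar f=\sum_{uv\in E}w_{uv}\,d(y_u,y_v).
\end{equation}
We therefore want to decode words to labels so that codewords are decoded correctly and distances barely grow. The obvious rule fails.

\begin{example}
Let $k=2$, let $M$ be odd, and suppose $h_j(1)\ne h_j(2)$ for all $j$. Join two seeds by a path of $M$ edges. Give the middle edge weight $M$ and the others weight $1$. If the $j$th coarse solution cuts the $j$th edge, then $\bar f<2$. Decoding every vertex to its nearest codeword cuts the middle edge, at cost $M$.
\end{example}

{\em Basic idea.} We choose a random index $j$ and follow the $j$th coarse solution, which costs $\bar f$ in expectation. This tells each vertex its group. To pick a label within the group, we use a random threshold on the agreements. A label of agreement $a$ lies in the chosen group with probability only $a$, so the threshold can have density proportional to $1/a$ and be spread over $\Theta(\log K)$ scales. The difficulty is that changing one coordinate of a word may change many agreements at once. We replace the agreements by scores that charge every change to at most one label.

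\section{Approximation Results}\label{sec:alg}

Let $h_1,\dots,h_M$ be $r$-separating. For a word $y$ and a set $L\subseteq[k]$, define
\begin{equation}\label{eq:psi}
\cov_y(L)=\frac1M\sum_j\sum_{b\in h_j(L)}y^j_b,\qquad
\Psi_y(L)=\cov_y(L)+\frac1{r^2}\binom{|L|}2-\tau|L| .
\end{equation}
Note that $0\le\cov_y(L)\le1$. The \emph{score} of label $i$ is
\begin{equation}\label{eq:score}
z_i(y)=S_i(y)-S_{i-1}(y),\qquad
S_i(y)=\max\{\Psi_y(L):L\subseteq[i],\ |L|\le r\},
\end{equation}
with $S_0=0$. We write $z_A=\sum_{i\in A}z_i$.

\begin{algorithm}
\caption{Decoding $M$ coarse solutions}\label{alg}
\begin{algorithmic}
\STATE Form the word $y_v$ and the scores $z(y_v)$ of every vertex $v$.
\STATE Output $x_v=\frac{1}{1-\tau}z(y_v)+\big(1-\frac1{1-\tau}z_{[k]}(y_v)\big)e_1$ for every $v$.
\IF{the coarse solutions are labelings}
\FOR{$j\in[M]$ and each $\theta<1$ that equals $\tau$ or some $z_i(y_v)+\tau$}
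\STATE Give each $v$ the least label $i$ with $z_i(y_v)+\tau>\theta$ and $y_v^j=e_{h_j(i)}$, or label $1$ if there is none.
\ENDFOR
\STATE Output the cheapest of these labelings.
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:decode}
Given feasible solutions of the $M$ coarse relaxations, with average cost $\bar f$, Algorithm~\ref{alg} runs in polynomial time. It outputs a feasible solution of \eqref{eq:lp} with at most $r/2+1$ nonzero entries per vertex and cost at most $\bar f/(1-3/r)$. If the coarse solutions are labelings, it also outputs a labeling of cost at most
\[
\Big(1+\frac2{\ln(r/3)}\Big)\bar f .
\]
\end{theorem}

{\em Remarks.} The factors do not depend on the graph, the weights or $k$, and the coarse solutions need not be optimal. Theorem~\ref{thm:main}(a) follows by taking the family of all maps, optimal coarse solutions, and $r=\lfloor\sqrt K\rfloor$. The cases $K<16$ are absorbed by the constant $C$.

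{\em Ingredients.} Coverage is submodular, but only slightly so for a separating family. The quadratic term in \eqref{eq:psi} makes $\Psi_y$ supermodular. Its maximizers can then be nested, by the argument of Topkis \cite{topkis}. The successive differences in \eqref{eq:score} are modeled on the greedy vectors of Edmonds \cite{edmonds}.

\begin{lemma}\label{lem:chain}
The function $\Psi_y$ is supermodular, and every maximizer in \eqref{eq:score} has fewer than $r/2$ elements. There are sets $\emptyset=L_0\subseteq L_1\subseteq\dots\subseteq L_k$ such that $L_i$ attains $S_i(y)$.
\end{lemma}
\begin{proof}
Write $\Psi=\Psi_y$. For distinct $i,i'\notin L$,
\[
\Psi(L\cup\{i,i'\})-\Psi(L\cup\{i\})-\Psi(L\cup\{i'\})+\Psi(L)
=\frac1{r^2}-\frac1M\sum_{j:\,h_j(i)=h_j(i')\notin h_j(L)}y^j_{h_j(i)}\ \ge0 .
\]
This is supermodularity. If $r/2\le|L|\le r$, then $\Psi(L)\le1+|L|/(2r)-3|L|/r<0=\Psi(\emptyset)$, which gives the size bound.

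Given $L_{i-1}$, let $L'$ attain $S_i$ and put $L_i=L_{i-1}\cup L'$. This set lies in $[i]$ and has at most $r$ elements. Moreover,
\[
\Psi(L_i)\ge\Psi(L')+\Psi(L_{i-1})-\Psi(L_{i-1}\cap L')\ge\Psi(L'),
\]
because $L_{i-1}\cap L'$ is a candidate for $S_{i-1}$. So $L_i$ attains $S_i$.
\end{proof}

\begin{lemma}\label{lem:score}
For all words $y,\tilde y$:
\begin{enumerate}
\item[(i)] $z(y)\ge0$, $z_{[k]}(y)\le1-\tau$, and $z(y)$ has fewer than $r/2$ nonzero entries;
\item[(ii)] if $y$ is the codeword of $i$, then $z(y)=(1-\tau)e_i$;
\item[(iii)] $a_i(y)\le z_i(y)+\tau$ for every $i$;
\item[(iv)] $|z_A(y)-z_A(\tilde y)|\le d(y,\tilde y)$ for every $A\subseteq[k]$;
\item[(v)] $z(y)$ can be computed in polynomial time.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The values $S_i$ are nondecreasing in $i$. The function $\ell\mapsto\binom\ell2/r^2-\tau\ell$ decreases on $\{0,\dots,r\}$, so $z_{[k]}=S_k\le1-\tau$. If $z_i>0$, then $i\in L_i\subseteq L_k$.

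(ii) If $i\notin L$ and $|L|=\ell\le r$, then $\cov_y(L)\le\ell/r^2$. Hence $\Psi_y(L)\le\ell\big((\ell+1)/(2r^2)-3/r\big)\le0$, and $S_{i-1}=0$. Also $S_i\ge\Psi_y(\{i\})=1-\tau$. Now apply (i).

(iii) The set $L_{i-1}\cup\{i\}$ is a candidate for $S_i$. By supermodularity,
\[
z_i\ge\Psi_y(L_{i-1}\cup\{i\})-\Psi_y(L_{i-1})\ge\Psi_y(\{i\})=a_i-\tau.
\]

(iv) Let $y(\lambda)=y+\lambda(\tilde y-y)$. Each $\Psi_{y(\lambda)}(L)$ is affine in $\lambda$, so the scores are continuous and piecewise affine. Split $[0,1]$ into finitely many intervals, inside each of which the order of these affine functions is fixed. On each interval one chain $(L_i)$ from Lemma~\ref{lem:chain} is optimal throughout, and
\[
\frac{d}{d\lambda}z_i(y(\lambda))=\frac1M\sum_j\ \sum_{b\in h_j(L_i)\setminus h_j(L_{i-1})}(\tilde y^j_b-y^j_b).
\]
For fixed $j$, the sets $h_j(L_i)\setminus h_j(L_{i-1})$ are disjoint as $i$ varies. Summing over $i\in A$ therefore gives, for each $j$, the difference between the masses that $\tilde y^j$ and $y^j$ put on one subset of $[K]$. Its absolute value is at most $\frac12\|\tilde y^j-y^j\|_1$. Integrating over $\lambda$ proves the claim.

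(v) If $i$ belongs to a maximizer $L$, then
\[
0\le\Psi_y(L)-\Psi_y(L\setminus\{i\})\le a_i+\frac{|L|-1}{r^2}-\frac3r,
\]
so $a_i>2/r$. Fewer than $r$ labels have this property, since by inclusion--exclusion $r$ of them would have coverage above $2-\binom r2/r^2>1$. Once we restrict to these labels, the size constraint in \eqref{eq:score} is vacuous. Unconstrained supermodular maximization takes polynomial time \cite{gls}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decode}]
The running time follows from Lemma~\ref{lem:score}(v). By (i) and (ii), the vectors $x_v$ are feasible and have the stated sparsity, and every labeling tried respects the seeds.

The distance $\frac12\|x_u-x_v\|_1$ is the largest absolute difference between the masses of $x_u$ and $x_v$ on a set $A$. Passing to the complement if necessary, we may assume $1\notin A$. By (iv), the distance is then at most $d(y_u,y_v)/(1-\tau)$. Together with \eqref{eq:avg}, this proves the first bound.

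For the second, choose $j$ uniformly. Independently, choose $\theta\in(\tau,1)$ with density $1/(\theta\ln(1/\tau))$. The labeling defined by $(j,\theta)$ coincides with one that the algorithm tries, so it suffices to bound its expected cost. Fix an edge $uv$, and put $p_i=z_i(y_u)+\tau$ and $\tilde p_i=z_i(y_v)+\tau$. These numbers lie in $[\tau,1]$.

The event $y_u^j\ne y_v^j$ has probability $d(y_u,y_v)$. If the edge is cut and this event does not occur, there is a label $i$ such that $y_u^j=y_v^j=e_{h_j(i)}$ and $\theta$ lies between $p_i$ and $\tilde p_i$. By (iii), the first of these conditions has probability at most $\min(p_i,\tilde p_i)$. The second has probability
\[
\frac{|\ln p_i-\ln\tilde p_i|}{\ln(1/\tau)}\le\frac{|p_i-\tilde p_i|}{\min(p_i,\tilde p_i)\ln(1/\tau)} .
\]
The two conditions are independent, so
\[
\Pr[uv\text{ is cut}]\le d(y_u,y_v)+\frac{\|z(y_u)-z(y_v)\|_1}{\ln(1/\tau)}
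\le\Big(1+\frac2{\ln(r/3)}\Big)d(y_u,y_v).
\]
The last step applies (iv) separately to the positive and the negative entries. Summing over the edges completes the proof.
\end{proof}

{\em Comments.} The two losses have different origins. The fractional loss comes from collisions, which become likely among $\sqrt K$ labels. The integral loss is the price of committing to one label in each group. Section~\ref{sec:tight} shows that neither can be avoided.

\section{Approximable Problems}\label{sec:apps}

Throughout this section $0<\eps\le1$, and we use the family from Lemma~\ref{lem:code}.

\subsection{The nonsmooth relaxation}

Taking $r=\lceil3+3/\eps\rceil$ in Theorem~\ref{thm:decode} gives the following.

\begin{corollary}\label{cor:lp}
Problem \eqref{eq:lp} reduces deterministically to $O(\eps^{-2}\log k)$ problems of the same form on the same graph, each with $O(\eps^{-2})$ labels. If each is solved to additive error $\xi$, the result costs at most $(1+\eps)(\LP+\xi)$ and uses $O(1/\eps)$ labels per vertex.
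\end{corollary}

Any solver can be used for the coarse problems, including the Frank--Wolfe method of \cite{rcs}.

\subsection{Multiway cuts in arbitrary graphs}

Taking $r=\lceil3e^{2/\eps}\rceil$ and using $\OPT_h\le\OPT$ gives the discrete version.

\begin{corollary}\label{cor:black}
There is $K=O(e^{4/\eps})$ such that $O(K\log k)$ calls to a $\rho$-approximation algorithm for $K$ labels, all on the given weighted graph, yield a $\rho(1+\eps)$-approximation for $k$ labels. The remaining work is deterministic and polynomial in $K$ and the input size.
\end{corollary}

Let $\rho_K$ be the infimum of the ratios achievable in polynomial time for multiway cut with $K$ terminals. Let $\rho_\infty$ be the same infimum when the number of terminals is part of the input. Seeds with equal labels can be contracted to one terminal, so
\[
\rho_K\le\rho_\infty\le\big(1+O(1/\log K)\big)\rho_K .
\]
In particular $\rho_\infty=\lim_K\rho_K$, with no complexity assumption.

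\subsection{Graphs of small treewidth}

\begin{proof}[Proof of Theorem~\ref{thm:tw}(a)]
Labels without seeds can be dropped, so assume $k\le n$. The coarse instances have the same tree decomposition as $G$. The usual dynamic program, with one state for each labeling of a bag, solves each of them exactly in time $K^{t+1}\poly(n)$. Apply Corollary~\ref{cor:black} with $\rho=1$.
\end{proof}

For example, this is a polynomial-time approximation scheme when $t=O(\log n)$.

\section{Tightness of the Guarantees}\label{sec:tight}

All instances in this section have one seed per label, so the bounds hold for the classical multiway cut problem.

\subsection{The relaxation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $k=2K$ seeds. Let $A$ be a random set that contains each seed independently with probability $K^{-1/2}$. For each possible $A$, add a vertex joined to its members by edges of weight $\Pr[A]$. A nonempty star has optimal fractional cost $|A|-1$ per unit of weight, so $0<\LP\le\E|A|=2\sqrt K$.

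Any $h$ admits at least $K/2$ disjoint pairs of seeds with equal coarse labels. The set $A$ contains one of these pairs with probability at least $1-(1-1/K)^{K/2}>1/3$. In that case its star has coarse cost at most $|A|-2$. Hence $\LP_h\le\LP-1/3\le(1-1/(6\sqrt K))\LP$.
\end{proof}

The number of labels per vertex in Corollary~\ref{cor:lp} is also optimal.

\begin{theorem}\label{thm:sparse}
For every $s\ge1$ there is an instance with $\LP>0$ in which every feasible solution of \eqref{eq:lp} with at most $s$ nonzero entries per vertex costs at least $(1+\frac1{28s})\LP$.
\end{theorem}
\begin{proof}
Let $\nu=2s$ and $k=21\nu$. Besides the seeds, take a vertex for every $\nu$-subset $A$ of $[k]$. Join it to the seeds in $A$ and to all sets $A'$ with $|A\cap A'|=\nu-1$. Choose uniform weights on each kind of edge so that the cost is
\[
1-\alpha+\tfrac67D,\qquad\text{where}\quad\alpha=\E_{A,\,i\in A}\,x_A(i),\quad D=\E_{A\sim A'}\,\tfrac12\|x_A-x_{A'}\|_1 .
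\]
Making $x_A$ uniform on $A$ gives $\LP\le1-1/(7\nu)$. The graph is connected, so $\LP>0$.

Now let $x$ be $s$-sparse at every vertex. Draw a uniform $(\nu+1)$-set $U$ and uniform distinct $i,j,l\in U$, and write $x^i=x_{U\setminus\{i\}}$. Then $\E x^j_i=\alpha$ and $\beta:=\E x^i_i\le1/(20\nu)$. Since $\frac12\|x^i-x^j\|_1\ge\max(x^i_j,x^j_i)-x^i_i-x^j_j$, we have
\[
\E|x^j_i-x^i_j|\le2(D-\alpha+2\beta).
\]
The three half-$\ell_1$ distances among $x^i,x^j,x^l$ add up to the sum, over all coordinates, of the range of the three entries. Coordinate $i$ has range at least $\max(x^j_i,x^l_i)-x^i_i$, and likewise for $j$ and $l$. Therefore
\[
\E|x^j_i-x^l_i|\le2(D-\alpha+\beta).
\]
Applying these bounds along the sequence $x^j_i,\ x^i_j,\ x^l_j,\ x^j_l$ gives $\E|x^j_i-x^j_l|\le6(D-\alpha)+10\beta$.

On the other hand, at least half of the entries of $x^j$ on $U\setminus\{j\}$ vanish, so
\[
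\E|x^j_i-x^j_l|\ge2\,\E\big[x^j_i\,\mathbf 1(x^j_l=0)\big]\ge\alpha.
\]
It follows that $\frac67D\ge\alpha-\frac{10}7\beta$. The cost is thus at least $1-1/(14\nu)\ge(1+1/(14\nu))\LP$.
\end{proof}

\subsection{Switching systems}

We describe the integral lower bounds in an intermediate language. A \emph{system} has Boolean variables and \emph{wires}. Wires carry labels from an arbitrary set, and $Q$ of them are pinned to the labels $1,\dots,Q$. There are two kinds of weighted constraint:
\begin{itemize}
\item a \emph{clause} is a disjunction of one to three literals on distinct variables;
\item a \emph{guarded equality} $\lambda\Rightarrow(a=b)$ requires two distinct wires to carry the same label when the literal $\lambda$ is true.
\end{itemize}
Let $\val$ be the least weight of violated constraints. Let $\val_h$ be the same quantity when the $i$th pinned wire carries $h(i)$.

\begin{lemma}\label{lem:translate}
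From a system of total weight $W$ and an integer $R\ge1$ one can construct a multiway cut instance, whose labels include $[Q]$, and a number $0\le B\le14W$ such that
\[
\OPT\ge B+\val-6W/R,\qquad \OPT_h\le B+\val_h
\]
for every map $h$ on the labels, including the identity.
\end{lemma}
\begin{proof}
First replace each guarded equality $\lambda\Rightarrow(a=b)$ of weight $w$ by $R$ pairs of constraints $\neg\lambda\vee g$ and $g\Rightarrow(a=b)$. Each pair has its own new variable $g$, and each new constraint has weight $w/R$. Minimizing over the new variables recovers the old penalty. So $\val$ and $\val_h$ are unchanged, and the total weight is at most $2W$.

Make a vertex for every wire, with the pinned wires as seeds. For each variable $s$, make a vertex $s$ and two seeds $s^0,s^1$ with new labels. Join $s$ to both seeds by edges of weight $d_s$, the total weight of the constraints that contain $s$.

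A literal now asserts that the two vertices $s,s^1$, or the two vertices $s,s^0$, have equal labels. Thus each constraint is a disjunction of $p\le3$ equalities between disjoint pairs of vertices. For a constraint of weight $w$, join a new center to these $2p$ vertices by edges of weight $w$. If the most frequent label among the leaves occurs $\mu$ times, the least cost of this star is $(2p-\mu)w$. Put
\[
B=\sum_sd_s+\sum_{\text{constraints}}(2p-2)w\le(3+4)\cdot2W .
\]

Take an assignment attaining $\val_h$. Give each wire its assigned label, and give each $s$ the coarse label of the seed that represents its value. The two seed edges at $s$ cost at most $d_s$. A star costs at most $(2p-2)w$ if its constraint holds and at most $(2p-1)w$ otherwise. This proves the upper bound.

Conversely, take an optimal labeling. If $s$ has neither the label of $s^0$ nor that of $s^1$, giving it the label of $s^0$ saves $d_s$ and adds at most $d_s$. So we may assume that the labeling defines a truth assignment. Vertices that belong to different variables then have different labels. Hence the star of a clause has $\mu=2$ if the clause holds and $\mu=1$ otherwise.

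The same is true for the star of $g\Rightarrow(a=b)$, unless $a$ or $b$ carries the label of $g^0$ or $g^1$. For each original guarded equality of weight $w$, this exception affects at most two of the $R$ copies. Each such copy lowers the bound by at most $3w/R$. Summing gives $\OPT\ge B+\val-6W/R$.
\end{proof}

A \emph{switch} has input wires $a,b$, output wires $a',b'$, its own variable $s$, and four constraints of weight one:
\[
\neg s\Rightarrow(a=a'),\quad\neg s\Rightarrow(b=b'),\quad s\Rightarrow(a=b'),\quad s\Rightarrow(b=a').
\]
In a layered network of switches, a setting of the variables joins the inputs to the outputs by disjoint \emph{routes}. If the ends of a route carry different labels, some constraint on that route is violated.

We use two classical networks with $Q=2^q$ inputs and $Q/2$ switches per layer \cite{benes,leighton}. The \emph{Bene\v s network} has $2q-1$ layers and realizes every permutation. The \emph{butterfly} has $q$ layers and exactly one possible route from each input to each output.

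\subsection{The optimal cut}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $Q=2^q$ satisfy $2K\le Q<4K$. Take a Bene\v s network whose inputs are the pinned wires. Divide its outputs into $Q/2$ pairs and require equality within each pair, with weight one. (Use two guarded equalities whose guards are a new variable and its negation.) The total weight is $W=2Q(2q-1)+Q\le4qQ$.

Under any setting, each output pair and its two routes form a chain of equalities between two differently pinned wires. These chains are disjoint, so $\val\ge Q/2$.

Given any $h$ with values in $[K]$, we can pair up all but at most $K$ inputs so that partners have equal coarse labels. Pair the remaining inputs arbitrarily, and route partners to paired outputs. Then $\val_h\le K/2\le Q/4$.

Apply Lemma~\ref{lem:translate} with $R=192q$. It gives $\OPT\ge B+3Q/8$ and $\OPT_h\le B+Q/4$, where $B\le56qQ$. Consequently
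\[
\frac{\OPT_h}{\OPT}\le1-\frac1{448q+3},\qquad q<\log_2K+2 .\qedhere
\]
\end{proof}

\subsection{A lower bound for all algorithms}\label{sec:eth}

The Gap Exponential Time Hypothesis \cite{dinur,mr} asserts that there are $c_0,\eta>0$ with the following property. For 3CNF formulas with $N$ variables and $O(N)$ clauses, no algorithm running in time $O(2^{c_0N})$ distinguishes satisfiable formulas from those in which every assignment violates at least an $\eta$ fraction of the clauses.

We also use constant-query proofs of proximity \cite{bghsv,dr}, in the following form. There is an absolute $\gamma>0$ such that every nonempty $A\subseteq\{0,1\}^\ell$ has a 3CNF formula $\varphi_A(\sigma,\zeta)$, with auxiliary variables $\zeta$, that has two properties:
\begin{itemize}
\item if $\sigma\in A$, then some $\zeta$ satisfies every clause;
\item if $\sigma$ differs from each member of $A$ in more than $\ell/30$ positions, then every $\zeta$ violates at least a $\gamma$ fraction of the clauses.
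\end{itemize}
The size of $\varphi_A$ will not matter.

Routing networks are a familiar tool in the construction of such proofs \cite{ps}. Here a butterfly serves to store $\Theta(Q\log Q)$ bits on only $Q$ vertices. Pin its inputs, and let $P=qQ/2$ be its number of switches. Say that a setting $\sigma\in\{0,1\}^P$ \emph{fits} a labeling of the outputs if at most $Q/40$ of its routes have differently labeled ends.

\begin{lemma}\label{lem:fit}
Two settings that fit the same labeling differ in at most $P/20$ switches.
\end{lemma}
\begin{proof}
The inputs have distinct labels. So for all but $Q/20$ outputs, the two settings connect that output to the same input. By uniqueness they use the same route, and they agree on every switch along it. The other routes of the first setting make at most $qQ/20$ visits to switches. A switch on which the settings differ receives two of these visits, so there are at most $qQ/40=P/20$ such switches.
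\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tw}(b)]
Put $\kappa=\eta\min(\gamma,1/40)$ and $q=\lfloor\kappa/(200\eps)\rfloor$. Assume that $\eps$ is small enough that $q\ge3$. Then
\begin{equation}\label{eq:q}
\kappa/400\le q\eps\le\kappa/200 .
\end{equation}
Let $Q=2^q$, $P=qQ/2$ and $b=\lfloor P/6\rfloor\ge qQ/24$. A Hamming ball of radius $P/4$ in $\{0,1\}^P$ has at most $2^{0.82P}$ points. Greedy selection therefore gives a code $\mathrm{Enc}:\{0,1\}^b\to\{0,1\}^P$ whose codewords are at pairwise distance more than $P/4$.

\medskip\noindent\textbf{Construction.}
Take a formula with $N$ variables and $m=O(N)$ clauses. Repeat literals if necessary so that every clause has three. Divide the variables into $\lceil N/b\rceil$ blocks of size $b$, padding the last one. Create $Q$ pinned wires, and for each block create $Q$ \emph{memory wires}.

For each clause and each of its three literals, add a private butterfly. Its inputs are the pinned wires, and its outputs are the memory wires of the block containing that literal's variable. Let $A\subseteq\{0,1\}^{3P}$ consist of the triples $(\mathrm{Enc}(\alpha_1),\mathrm{Enc}(\alpha_2),\mathrm{Enc}(\alpha_3))$ such that, for some $i$, the block assignment $\alpha_i$ makes the $i$th literal true. Impose $\varphi_A$ on the switch variables of the three butterflies, with private auxiliary variables and with equal weights that sum to $Q$.

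The total weight is $W=m(12P+Q)\le7qQm$. Apply Lemma~\ref{lem:translate} with $R=\lceil84q/\kappa\rceil$, so that
\[
B\le98qQm,\qquad 6W/R\le\kappa Qm/2 .
\]
For fixed $\eps$ only finitely many sets $A$ occur, so the construction takes polynomial time.

\medskip\noindent\textbf{Satisfiable formulas.}
Fix a satisfying assignment, and set every butterfly to the encoding of its block. Butterflies that share memory wires then send the same labels to them, and every $\varphi_A$ can be satisfied. Thus $\val=0$ and $\OPT\le B$.

\medskip\noindent\textbf{Formulas far from satisfiable.}
Fix any assignment of the system. Call $\alpha\in\{0,1\}^b$ a \emph{reading} of a block if $\mathrm{Enc}(\alpha)$ is within distance $P/10$ of some setting that fits the labels on the block's memory wires. By Lemma~\ref{lem:fit}, the encodings of two readings are within distance $P/10+P/20+P/10=P/4$. So each block has at most one reading. Assign the variables of the formula by these readings, and arbitrarily in blocks that have none. At least $\eta m$ clauses are false.

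Consider a false clause. If one of its three settings does not fit, that butterfly has violated weight above $Q/40$. If all three fit, their concatenation is at distance more than $P/10$ from $A$. Otherwise the corresponding $\alpha_1,\alpha_2,\alpha_3$ would be readings and the clause would be true. In this case $\varphi_A$ has violated weight at least $\gamma Q$.

Different clauses have disjoint sets of constraints, so $\val\ge\kappa Qm$. By \eqref{eq:q}, $\eps B\le0.49\,\kappa Qm$, and therefore
\[
\OPT\ge B+\kappa Qm/2>(1+\eps)B .
\]
A $(1+\eps)$-approximation thus distinguishes the two kinds of formula.

\medskip\noindent\textbf{Treewidth.}
There are at most $24N/q+2Q$ pinned and memory wires. After their removal, each component of the graph lies within the part built for one clause, and the size of that part depends only on $\eps$. Take one bag for each clause, containing its part and all pinned and memory wires, and arrange the bags in a path. This decomposition has width $t\le24N/q+O_\eps(1)$.

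By \eqref{eq:q}, $t/\eps\le9600N/\kappa+O_\eps(1)$. A running time of $2^{ct/\eps}\poly(n)$ with $c<c_0\kappa/9600$ would therefore contradict Gap-ETH. This bound on $c$ does not depend on $\eps$.
\end{proof}

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Resource for relative error $\eps$ & Bound & Lower bound from\\
\hline
Labels per vertex, relaxation & $\Theta(1/\eps)$ & Exchanges between subsets\\
Coarse labels, relaxation & $\Theta(1/\eps^2)$ & Random stars\\
Coarse labels, optimal cut & $2^{\Theta(1/\eps)}$ & Bene\v s networks\\
Time at treewidth $t$ & $2^{\Theta(t/\eps)}\poly(n)$ & Butterflies, under Gap-ETH\\
\hline
\end{tabular}
\caption{The bounds proved in this paper. Only the last lower bound is conditional.}
\end{table}

\section{Discussion}

The label coresets proposed in \cite{rcs} exist, with relative error and with no dependence on the graph, provided that labels are merged. We close with three observations on the scope of this result.

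{\em First}, the relaxation and the discrete problem behave very differently. Polynomially many coarse labels in $1/\eps$ suffice for the former. The latter needs exponentially many, because a graph can contain a network that pairs $Q$ labels in any desired way at cost $O(Q\log Q)$.

{\em Second}, this obstruction is not specific to merging. Consider any reduction that, for each fixed $\eps$, runs in polynomial time, loses a factor $1+\eps$, and produces $K$-label instances with tree decompositions of width $O(t)$, the implied constant being absolute. By Theorem~\ref{thm:tw}(b), it must have $K=2^{\Omega(1/\eps)}$ unless Gap-ETH fails.

{\em Third}, the rates are tight only up to constant factors, which we have not optimized. The reduction also does not by itself improve the best polynomial-time ratio on general graphs. It shows that any ratio achieved for every fixed number of terminals is achieved, up to an arbitrarily small loss, for an unbounded number.

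\end{document}
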